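# The Small-Time Limit of Lévy Transition Densities: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a Lévy process in $\mathbb R^d$ with transition density $p_t$, whose Lévy density $s$ has infinite mass and is bounded outside every neighborhood of the origin. Estimators that treat short increments as jumps rest on the approximation $p_t(x)\approx t\,s(x)$. For continuous $s$, we give a condition on the characteristic exponent that is necessary and sufficient for $p_t/t\to s$ locally uniformly off the origin. If all derivatives of $s$ are bounded off the origin, the same condition yields the expansion of $p_t$ to every order in $t$. On the line it also characterizes pointwise convergence. There it reduces to an explicit comparison between the truncated mean and the activity of the jumps, provided that the decreasing envelope $\bar s$ of $s$ satisfies $\int_0^1r^3\bar s(r)\,dr<\infty$. This integral test is sharp. The limit can fail for completely monotone jumps, and also for smooth transition densities with monotone tails. Finally, when $s$ has two continuous derivatives bounded off the origin, the condition is equivalent to a risk bound for projection estimators that is uniform over all sieves.

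*AMS subject classifications:* Primary 60G51, 60J35; secondary 60E07, 62G05.

*Keywords and phrases:* Lévy processes, transition densities, small-time expansions, method of sieves.

**Contents**

1. Introduction
2. First Properties of the Transition Densities
3. The General Criterion
4. An Explicit Criterion on the Line
5. Consequences for the Method of Sieves
6. An Example: Completely Monotone Jumps

Appendix A: Technical Proofs

## 1. Introduction

### 1.1. Motivation and Background

The jumps of a Lévy process $X$ are not visible in a discrete sample. The most direct estimators of the Lévy density $s$, such as the projection estimators of Figueroa-López [6], therefore use increments in their place. If the increments span a time $t$ and have density $p_t$, the function actually being estimated is $p_t/t$.

As $t\to0$, this function always converges to $s$ in the weak sense away from the origin ([21], Corollary 8.9). Weak convergence is of limited use in nonparametric estimation, where the test functions become more concentrated as the sample grows. One would like to have the local limit

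$$\lim_{t\to0}\frac{p_t(x)}{t}=s(x),\qquad x\ne0, \tag{1.1}$$

together with a rate or, more generally, an expansion

$$p_t(x)=t\,s(x)+t^2A_2(x)+\dots+t^NA_N(x)+O(t^{N+1}). \tag{1.2}$$

This route is considered in Section 2 of [6]. That paper recalls a statement of Rüschendorf and Woerner [20]: if $p_t$ is monotone outside some bounded interval, then a first-order expansion holds outside every neighborhood of the origin. It then points out a gap in the proof and does without the expansion, at the price of conditions on the sieves. The present paper determines when (1.1) and (1.2) are true.

### 1.2. The Problem and Earlier Work

The limit (1.1) goes back to Léandre [17], who used the Malliavin calculus. Picard [19] treated more singular Lévy measures under a power-type nondegeneracy condition on the small jumps. Figueroa-López and Houdré [8] proved expansions for the distribution function. Figueroa-López, Gong and Houdré [7] proved (1.2) under hypotheses of Léandre's type, and [9] treats jump-diffusions. For subordinators, see Barndorff-Nielsen and Hubalek [2]. Related small-time bounds are given by Knopova and Kulik [15] and by Kaleta and Sztonyk [14]; the latter characterize a two-sided bound within a class of Lévy measures with a monotone profile. The limit (1.1) also serves as a hypothesis in fluctuation theory [3].

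To our knowledge, no necessary and sufficient condition for (1.1) has been given. The difficulty lies in the small jumps. They reach a neighborhood of $x\neq0$ with a probability smaller than any fixed power of $t$, but this mass may be concentrated on a far smaller set. A polynomial bound on $\sup_xp_t(x)$ excludes this. Such a bound is not necessary, however, since the variance Gamma density is unbounded for small $t$.

### 1.3. The Criterion and an Overview of Results

Throughout, $s$ has infinite mass and is *bounded off the origin*, that is, outside each neighborhood of $0$. Let $X^\varepsilon$ be $X$ with its jumps of size larger than $\varepsilon$ removed, and define the entire function $\kappa_\varepsilon$ by $\mathbb E\,e^{z\cdot X_t^\varepsilon}=e^{t\kappa_\varepsilon(z)}$, $z\in\mathbb C^d$. For $v\in\mathbb R^d$, put

$$B_{\varepsilon,C}(v):=\{u\in\mathbb R^d:\ \operatorname{Re}\kappa_\varepsilon(v+iu)>C(1+|v|)\},$$

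$$\gamma(\varepsilon):=\inf_{C>0}\ \limsup_{|v|\to\infty}\ \frac{\log^+\operatorname{Leb}B_{\varepsilon,C}(v)}{|v|}\in[0,\infty]. \tag{1.3}$$

Informally, $B_{\varepsilon,C}(v)$ consists of frequencies that the small jumps carry away from the origin at a speed greater than $C$.

For continuous $s$, we prove that (1.1) holds locally uniformly *if and only if* $\gamma(\varepsilon)\to0$ as $\varepsilon\to0$. In that case (1.2) holds as soon as $s$ has $2N$ continuous derivatives bounded off the origin. No control of the derivatives near the origin is needed. On the line, the only alternative is that at some $x\neq0$ the value $p_t(x)$ is not bounded by any power of $1/t$.

On the line the criterion can also be made explicit. With $\sigma^2$ the Gaussian variance, let

$$m(r):=\int_{r<|x|\le1}x\,s(x)\,dx,\qquad K(r):=\frac{\sigma^2}{r^2}+\int\Big(1\wedge\frac{x^2}{r^2}\Big)s(x)\,dx,\qquad \bar s(r):=\sup_{|x|\ge r}s(x).$$

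The condition

$$\limsup_{r\to0}\Big\{|m(r)|-\theta\,\frac{K(r)}{\log(1/r)}\Big\}<\infty\quad\text{for every }\theta>0 \tag{1.4}$$

is always necessary. It is also sufficient if

$$\int_0^1r^3\,\bar s(r)\,dr<\infty, \tag{1.5}$$

which is the case whenever $s$ is monotone on each side of the origin. Condition (1.4) is an off-diagonal counterpart of the Hartman–Wintner condition [11, 16]. The test (1.5) is sharp: below any decreasing envelope that fails it, there is a symmetric Lévy density, smooth off the origin, for which every $p_t$ is unbounded on every interval. We also show that the statement on monotone tails, as recalled in [6], is false.

Several tools are borrowed. Deforming a Fourier contour to obtain regularity away from the origin comes from the work of Ehrenpreis [5] and Hörmander [13] on hypoelliptic convolution equations. Their conditions concern the location of exceptional frequencies, whereas (1.3) concerns their measure. Combining the removal of large jumps with exit times is standard for heat kernels (see, e.g., [1]). The computation of the coefficients in (1.2) is that of [7, 8, 20]. Our packing argument is in the spirit of Halász [10], and lacunary counterexamples go back at least to Orey [18].

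### 1.4. Outline

Section 2 collects preliminary estimates. Section 3 proves the general criterion, and Section 4 its explicit form on the line. Section 5 gives the statistical consequences, and Section 6 the counterexample with monotone tails. Two technical proofs are deferred to the Appendix.

## 2. First Properties of the Transition Densities

Let $X$ have drift $b$, relative to the truncation $\mathbf 1_{\{|x|\le1\}}$, and Gaussian covariance $\Sigma$. We use $m$ and $\bar s$ in every dimension.

**Standing assumption 1.** The Lévy measure has a density $s$ with $\int s=\infty$, and $\bar s(r)<\infty$ for every $r>0$.

We write

$$\lambda_r:=\int_{|x|>r}s(x)\,dx,\qquad w(r):=\int_{|x|\le r}|x|^2s(x)\,dx,\qquad \Psi_r(u):=\int_{|x|\le r}(1-\cos u\cdot x)\,s(x)\,dx,$$

and $\hat g(u):=\int e^{iu\cdot x}g(x)\,dx$. For $0<\varepsilon\le1$,

$$\kappa_\varepsilon(z)=z\cdot(b-m(\varepsilon))+\tfrac12z\cdot\Sigma z+\int_{|x|\le\varepsilon}(e^{z\cdot x}-1-z\cdot x)\,s(x)\,dx,$$

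where the dot product is bilinear. The letter $c$ denotes positive constants that may change from line to line. They may depend on the process and on fixed parameters such as $\varepsilon$, but not on $t$, $x$, $u$ or $v$.

By Theorem 27.7 in [21], $X_t$ has a density for every $t>0$. Following Hawkes [12], we use the version $p_t=p_{t/2}*p_{t/2}$, which does not depend on the version chosen on the right. It is the increasing limit of the continuous functions $(p_{t/2}\wedge n)*p_{t/2}$, so it is lower semicontinuous. In particular, if $p_t\le c$ almost everywhere on an open set, then $p_t\le c$ everywhere on that set. We define the density $p_t^\varepsilon$ of $X^\varepsilon_t$ in the same way.

Let $0\le f\le s$ be bounded, with $\lambda:=\int f<\infty$. In law, $X$ is the sum of a compound Poisson process with Lévy density $f$ and an independent Lévy process $Y$ with Lévy density $s-f$. By Tonelli's theorem, for every $x$,

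$$p_t(x)=e^{-\lambda t}\Big\{p_t^Y(x)+\sum_{k\ge1}\frac{t^k}{k!}\,\mathbb E\,f^{*k}(x-Y_t)\Big\}, \tag{2.1}$$

and $\|f^{*k}\|_\infty\le\lambda^{k-1}\|f\|_\infty$. Applying this to $X$ and to $X^{\varepsilon'}$ gives

$$p_t^\varepsilon\le e^{\lambda_\varepsilon t}p_t,\qquad p_t^\varepsilon\le e^{\lambda_\varepsilon t}p_t^{\varepsilon'}\quad(\varepsilon\le\varepsilon'). \tag{2.2}$$

**Lemma 2.1.** *For each $\varepsilon\in(0,1]$ there is $c_\varepsilon>0$ such that, for all $u,v\in\mathbb R^d$ and $t,\theta,a>0$,*

$$\operatorname{Re}\kappa_\varepsilon(v+iu)\le\kappa_\varepsilon(v)\le c_\varepsilon e^{2\varepsilon|v|}, \tag{2.3}$$

$$\mathbb E\,e^{\theta|X_t^\varepsilon|}\le2d\exp\big(tc_\varepsilon e^{2\sqrt d\,\varepsilon\theta}\big), \tag{2.4}$$

$$\mathbb P\Big[\sup_{t'\le t}|X_{t'}^\varepsilon|\ge a\Big]\le2d\,e^{c_\varepsilon}\,t^{a/(2\sqrt d\,\varepsilon)}. \tag{2.5}$$

*Proof.* The first inequality in (2.3) holds because $|\mathbb E\,e^{(v+iu)\cdot X_1^\varepsilon}|\le\mathbb E\,e^{v\cdot X_1^\varepsilon}$. The second follows from $e^y-1-y\le y^2e^{|y|}$. Since $|x|\le\sqrt d\max_j|x_j|$, we obtain (2.4).

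For (2.5) we may assume $t<1$. Apply Doob's inequality to the $2d$ martingales $\exp\{v\cdot X^\varepsilon_{t'}-t'\kappa_\varepsilon(v)\}$ with $v=\pm\theta e_j$. The probability is then at most $2d\exp\{-\theta a/\sqrt d+tc_\varepsilon e^{2\varepsilon\theta}\}$. Take $\theta=(2\varepsilon)^{-1}\log(1/t)$. □

**Lemma 2.2.** *Suppose that $\Sigma=0$, $0<r<\varepsilon\le1$ and $r|v|\le1/2$. Put $g(x):=e^{v\cdot x}s(x)\mathbf 1_{\{r<|x|\le\varepsilon\}}$. Then*

$$\operatorname{Re}\kappa_\varepsilon(v+iu)\le|v|\big(|b|+|m(r)|\big)+|\hat g(u)|-(\lambda_r-\lambda_\varepsilon)+|v|^2w(r)-\tfrac12\Psi_r(u). \tag{2.6}$$

*Proof.* With $z=v+iu$, we have $\kappa_\varepsilon(z)=\kappa_r(z)+\hat g(u)-(\lambda_r-\lambda_\varepsilon)$. The real part of the integral in $\kappa_r(z)$ is

$$\int_{|x|\le r}(e^{v\cdot x}-1-v\cdot x)\,s(x)\,dx-\int_{|x|\le r}(1-\cos u\cdot x)\,e^{v\cdot x}s(x)\,dx.$$

Now use $e^y-1-y\le y^2$ and $e^y\ge1/2$, both valid for $|y|\le1/2$. □

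## 3. The General Criterion

### 3.1. The Main Result

**Theorem 3.1.** *Under Standing Assumption 1, the following are equivalent. All $O$-terms refer to $t\to0$.*

(a) *$\gamma(\varepsilon)\to0$ as $\varepsilon\to0$.*

(b) *For every $\eta>0$, $\sup_{|x|>\eta}p_t(x)=O(t)$.*

(c) *There is $q>1$ such that, for each compact $D\subset\mathbb R^d\setminus\{0\}$, $\|p_t\|_{L^q(D)}=O(t^{-M})$ for some $M=M(D)$.*

*If $d=1$, they are also equivalent to:*

(d) *For each $x\neq0$, $p_t(x)=O(t^{-M})$ for some $M=M(x)$.*

*Suppose that these conditions hold.*

(i) *The limit (1.1) holds at every continuity point $x\ne0$ of $s$, uniformly on compact sets of such points.*

(ii) *If $s$ has continuous derivatives up to order $2N$, all bounded off the origin, then (1.2) holds uniformly on $\{|x|>\eta\}$ for every $\eta>0$.*

*Consequently, if $s$ is continuous off the origin, then (a) is necessary and sufficient for (1.1) to hold locally uniformly. If also $d=1$, it is necessary and sufficient for (1.1) to hold at every $x\neq0$.*

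We call $X$ *regular off the origin* when these conditions hold. By (a), this property depends only on $\Sigma$ and on the restriction of $s$ to an arbitrarily small neighborhood of $0$.

### 3.2. Necessity of the Criterion

For $\eta>0$, an *$\eta$-shell* is a set

$$W=\{x\notin G:\ \operatorname{dist}(x,G)<h\},$$

where $G$ is open, $0\in G\subset\{|x|<\eta\}$, and $0<h\le\eta$.

**Proposition 3.2.** *Let $1<q\le2$ and $1/q+1/q'=1$. Suppose that $W$ is an $\eta$-shell, $M\ge0$, and $\|p_t\|_{L^q(W)}\le t^{-M}$ for $0<t\le t_0$. Then $\gamma(\varepsilon)\le3q'\eta$ for all sufficiently small $\varepsilon$.*

*Proof.* Fix $\varepsilon$ so small that

$$2\sqrt d\,\varepsilon\,(1+3\eta/h)\le\eta/(M+1), \tag{3.1}$$

and put $C:=2\eta/t_0$. Given $v$, set

$$V:=|v|,\qquad n:=\lceil e^{\eta V/(M+1)}\rceil,\qquad\delta:=t_0/n.$$

Let $\tau$ be the first $k\ge1$ with $X^\varepsilon_{k\delta}\notin G$. Take $u\in B_{\varepsilon,C}(v)$ and $z=v+iu$. The sequence

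$$U_k:=\exp\{z\cdot X^\varepsilon_{k\delta}-k\delta\kappa_\varepsilon(z)\}$$

is a complex martingale, so $\mathbb E\,U_{\tau\wedge n}=1$. We split this expectation into three parts.

On $\{\tau>n\}$, we have $|U_n|\le e^{\eta V-t_0CV}=e^{-\eta V}$.

If $\tau=k\le n$ and $X^\varepsilon_{k\delta}\notin W$, then the $k$th step starts in $G$ and has length at least $h$. Since $\operatorname{Re}\kappa_\varepsilon(z)>0$, these events together contribute at most

$$n\,e^{\eta V}\,\mathbb E\big[e^{V|X_\delta^\varepsilon|};\,|X^\varepsilon_\delta|\ge h\big]\le n\,e^{-2\eta V}\,\mathbb E\,e^{(1+3\eta/h)V|X^\varepsilon_\delta|}\le c\,e^{-\eta V}.$$

In the last step, the expectation is bounded by (2.4) and (3.1), and $n\le2e^{\eta V}$.

The remaining part is $\sum_{k\le n}e^{-k\delta\kappa_\varepsilon(z)}\hat f_k(u)$, where

$$f_k(x)\,dx:=e^{v\cdot x}\mathbf 1_W(x)\,\mathbb P[\tau=k,\ X^\varepsilon_{k\delta}\in dx].$$

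The functions $f_k$ do not depend on $u$. For large $V$ we conclude that

$$\sum_{k=1}^n|\hat f_k(u)|\ge\tfrac12\qquad\text{for all }u\in B_{\varepsilon,C}(v).$$

By (2.2), $\|f_k\|_q\le c\,e^{2\eta V}\delta^{-M}$. The Hausdorff–Young inequality now gives

$$\tfrac12\big(\operatorname{Leb}B_{\varepsilon,C}(v)\big)^{1/q'}\le\sum_{k=1}^n\|\hat f_k\|_{q'}\le c\,n^{M+1}e^{2\eta V}\le c\,e^{3\eta V}.\qquad\square$$

### 3.3. Sufficiency of the Criterion

The characteristic function need not be integrable, so a parallel shift of the inversion contour is not enough. We shift each unit segment of the contour by its own amount.

**Proposition 3.3.** *If $\gamma(\varepsilon)<\eta$ and $\varepsilon\le\eta$, then there are $c,t_0>0$ such that $p_t^\varepsilon(x)\le c$ for $|x|>4\sqrt d\,\eta$ and $0<t\le t_0$.*

*Proof.* Choose $C$ such that $\operatorname{Leb}B_{\varepsilon,C}(v)\le e^{\eta|v|}$ for large $|v|$. By (2.3), enlarging $C$ makes the set empty for the remaining $v$, so the bound holds for all $v$. It suffices to bound $p_t^\varepsilon$ on $\{x_1>4\eta\}$, since the other $2d-1$ coordinate half-spaces are treated in the same way.

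(i) *Construction of the contour.* For $\zeta\in\mathbb C$ and $y\in\mathbb R^{d-1}$, put $F_y(\zeta):=\operatorname{Re}\kappa_\varepsilon(\zeta,iy)$. If $d=1$, the variable $y$ is absent. Let $C':=2C+1$. For $n\in\mathbb Z$, let $\rho_n(y)$ be the largest integer $j\in[0,|(n,y)|/2]$ such that

$$F_y(\zeta)\le C'(1+\operatorname{Re}\zeta)\qquad\text{for all }\zeta\in[0,j]+i[n,n+1]. \tag{3.2}$$

The value $j=0$ qualifies, because $F_y\le0$ on the imaginary axis. We claim that

$$\int\sum_{n\in\mathbb Z}e^{-3\eta\rho_n(y)}\,dy<\infty. \tag{3.3}$$

The pairs $(n,y)$ with $\rho_n(y)+1>|(n,y)|/2$ make a finite contribution. Let $\mathcal N_j(y)$ be the number of other $n$ with $\rho_n(y)=j$. For each such $n$, the inequality in (3.2) fails at some point $\zeta_0\in[j,j+1]+i[n,n+1]$.

Uniformly in $y$ and $\operatorname{Im}\zeta$, we have $|\partial_\zeta^2\kappa_\varepsilon(\zeta,iy)|\le c\,e^{\varepsilon|\operatorname{Re}\zeta|}$. Hence there is $c_0\in(0,1]$ such that

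$$F_y(\zeta_0+\xi)+F_y(\zeta_0-\xi)\ge2F_y(\zeta_0)-2\qquad\text{for }|\xi|\le r_j:=c_0e^{-\varepsilon j/2}.$$

Therefore, on at least half of the disc with center $\zeta_0$ and radius $r_j$,

$$F_y(\zeta)\ge F_y(\zeta_0)-1>2C(1+\operatorname{Re}\zeta_0)\ge C(1+|\operatorname{Re}\zeta|).$$

These discs lie in the strip $j-1\le\operatorname{Re}\zeta\le j+2$, and each point belongs to at most four of them. By Fubini's theorem,

$$\frac\pi2r_j^2\int\mathcal N_j(y)\,dy\le4\int_{j-1}^{j+2}\operatorname{Leb}B_{\varepsilon,C}(Ve_1)\,dV\le c\,e^{\eta j}.$$

Thus $\int\mathcal N_j(y)\,dy\le c\,e^{2\eta j}$, and (3.3) follows.

(ii) *Fourier inversion.* For $0<\delta\le1$, let $g_{t,\delta}$ be the convolution of $p_t^\varepsilon$ with the $\mathcal N(0,2\delta I)$ density. Writing $z=(\zeta,iy)$,

$$g_{t,\delta}(x)=\frac1{(2\pi)^d\,i}\int dy\int_{i\mathbb R}\exp\{-z\cdot x+t\kappa_\varepsilon(z)+\delta z\cdot z\}\,d\zeta.$$

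Let $\zeta=V+iu_1$ belong to one of the rectangles $[0,\rho_n(y)]+i[n,n+1]$, and put $u=(u_1,y)$. Then $V\le(|u|+1)/2$, so

$$\operatorname{Re}(z\cdot z)=V^2-|u|^2\le(1-|u|^2)/2.$$

If $x_1>4\eta$ and $t\le t_0:=\eta/C'$, then by (3.2) the integrand has modulus at most

$$e^{\eta+1/2}\,e^{-3\eta V}e^{-\delta|u|^2/2}.$$

Apply Cauchy's theorem to each rectangle and sum over $n$. The end terms vanish because of the Gaussian factor. What remains are the right sides of the rectangles and, at each height $n$, the horizontal segment between $\rho_{n-1}(y)$ and $\rho_n(y)$. The inner integral is therefore bounded in modulus by $c\sum_ne^{-3\eta\rho_n(y)}$, with $c$ independent of $\delta$.

By (3.3), $g_{t,\delta}\le c$ on $\{x_1>4\eta\}$. Since $g_{t,\delta}\to p_t^\varepsilon$ in $L^1$ as $\delta\to0$, the result follows. □

**Proposition 3.4.** *Assume* (a), *and let $\eta,N>0$. For all sufficiently small $\varepsilon$, we have $\sup_{|x|>\eta}p_t^\varepsilon(x)=O(t^N)$.*

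*Proof.* By Proposition 3.3 and (2.2), for every sufficiently small $\varepsilon\le\eta/3$ we have $p_t^\varepsilon\le c$ on $\{|x|>\eta/3\}$ for $t\le t_0$. Let $\tau:=\inf\{t:|X^\varepsilon_t|>\eta/3\}$, so that $|X_\tau^\varepsilon|\le2\eta/3$. For a Borel set $A\subset\{|x|>\eta\}$ and $t\le t_0$, the strong Markov property gives

$$\mathbb P[X_t^\varepsilon\in A]=\mathbb E\Big[\int_Ap^\varepsilon_{t-\tau}(x-X^\varepsilon_\tau)\,dx;\ \tau<t\Big]\le c\operatorname{Leb}(A)\,\mathbb P[\tau<t].$$

By (2.5), the last probability is $O(t^N)$ once $\varepsilon\le\eta/(6\sqrt d\,N)$. □

### 3.4. Proof of the Main Result and First Applications

*Proof of Theorem 3.1.* Assume (a) and fix $\eta>0$. Take $\varepsilon<\eta$ as in Proposition 3.4 with $N=2$, and use (2.1) with $f=s\mathbf 1_{\{|x|>\varepsilon\}}$. Uniformly on $\{|x|>\eta\}$,

$$p_t(x)=t\,\mathbb E\,f(x-X_t^\varepsilon)+O(t^2).$$

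Since $f$ is bounded and $X_t^\varepsilon\to0$ in probability, this proves (b) and (i).

Clearly (b) implies (c) and (d). If (c) holds, we may assume $q\le2$. Proposition 3.2 then applies to arbitrarily small spherical shells and gives (a).

Suppose that $d=1$ and (d) holds. The sets

$$E_M:=\{x:\ p_t(x)\le t^{-M}\text{ for all }0<t\le1/M\},\qquad M=2,3,\dots,$$

increase with $M$ and cover $\mathbb R\setminus\{0\}$. They are closed by lower semicontinuity. By Baire's theorem, for every $\eta>0$ some $E_M$ contains a subinterval of $(0,\eta)$ and a subinterval of $(-\eta,0)$. It therefore contains an $\eta$-shell, and Proposition 3.2 with $q=2$ gives (a).

To prove (ii), take $\varepsilon<\eta$ as in Proposition 3.4 with exponent $N+1$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ near $0$ and supported in $\{|x|\le\varepsilon\}$. Use (2.1) with $f=(1-\chi)s\in C_b^{2N}$. As in (2.2), $p_t^Y\le e^{\lambda t}p_t^\varepsilon$, which is $O(t^{N+1})$ on $\{|x|>\eta\}$.

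The generator $L$ of $-Y$ maps $C_b^{j+2}$ boundedly into $C_b^j$. Iterating Dynkin's formula, we get for each $k$, uniformly in $x$,

$$\mathbb E\,f^{*k}(x-Y_t)=\sum_{j<N}\frac{t^j}{j!}L^jf^{*k}(x)+O(t^N).$$

The terms of (2.1) with $k>N$ add up to $O(t^{N+1})$. This gives (1.2) on $\{|x|>\eta\}$, with

$$A_n=\frac1{n!}\sum_{k=1}^n\binom nk(L-\lambda)^{n-k}f^{*k}.$$

By uniqueness of asymptotic expansions, the coefficients do not depend on $\eta$ or $\chi$.

Finally, for continuous $s$, locally uniform convergence in (1.1) implies (c), and pointwise convergence implies (d). □

The first case below is the power-type nondegeneracy familiar from the literature. The other two allow unbounded transition densities.

**Corollary 3.5.** *The process $X$ is regular off the origin in each of the following cases.*

1. *There are $a,\beta>0$ with $\Psi(u):=-\log|\mathbb E\,e^{iu\cdot X_1}|\ge a|u|^\beta$ for large $|u|$. This includes the case $\det\Sigma>0$.*
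2. *$X$ has finite variation, and $\bar s(r)\le e^{a/r}$ for some $a>0$ and all small $r$.*
3. *$d\ge2$, $\Sigma=0$, and $s$ is radial.*

*Proof.* Let $V=|v|$ be large.

In case 1,

$$\operatorname{Re}\kappa_\varepsilon(v+iu)\le\kappa_\varepsilon(v)-e^{-\varepsilon V}(\Psi(u)-2\lambda_\varepsilon).$$

By (2.3), $\Psi\le c\,e^{3\varepsilon V}$ on $B_{\varepsilon,1}(v)$. Hence $\gamma(\varepsilon)\le3d\varepsilon/\beta$.

In case 2, write $\kappa_\varepsilon(z)=z\cdot b_0+\int_{|x|\le\varepsilon}(e^{z\cdot x}-1)s(x)\,dx$ and take $r=1/(\varepsilon V)$. The jumps with $|x|\le r$ contribute at most $e^{1/\varepsilon}V\int_{|x|\le1}|x|s(x)\,dx$ to the real part. The others contribute at most $|\hat g(u)|$, with $g$ defined as in Lemma 2.2. For large $C$ we thus have $B_{\varepsilon,C}(v)\subset\{|\hat g|>1\}$. By Plancherel's theorem, this set has measure at most $c\,e^{(2+2a)\varepsilon V}$.

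In case 3, $m=0$, and we use (2.6) with $r=e^{-\varepsilon V}$. Since $d\ge2$, the mean of $1-\cos u\cdot x$ over the sphere $|x|=\rho$ is at least $c(1\wedge\rho^2|u|^2)$. So for $|u|\ge1/r$,

$$\Psi_r(u)\ge c\,w(r)/r^2\ge2V^2w(r).$$

The Fourier transform of a smooth density on the unit sphere is $O(|\xi|^{-(d-1)/2})$, with a constant controlled by finitely many derivatives of the density ([22], Chapter VIII). Applying this to $\omega\mapsto e^{\rho v\cdot\omega}$ for $r<\rho\le\varepsilon$ gives

$$|\hat g(u)|\le c\,\lambda_r\,e^{2\varepsilon V}(r|u|)^{-1/2},\qquad|u|\ge1/r.$$

As $\lambda_r\le c\,r^{-2}$, this is at most $1$ when $|u|\ge c\,e^{9\varepsilon V}$. Hence $\gamma(\varepsilon)\le9d\varepsilon$. □

## 4. An Explicit Criterion on the Line

In this section $d=1$.

**Theorem 4.1.** *If $X$ is regular off the origin, then (1.4) holds. Conversely, (1.4) and (1.5) together imply that $X$ is regular off the origin.*

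The converse rests on the following estimate, which is proved in the Appendix. It limits how closely the small jumps can imitate a lattice.

**Lemma 4.2.** *Let $I:=\int_0^1\rho^3\bar s(\rho)\,d\rho<\infty$. There is an absolute constant $c_*$ such that, for $0<r\le1$,*

$$\operatorname{Leb}\Big\{u:\ \Psi_r(u)\le\frac{w(r)}{800\,r^2}\Big\}\le\frac1r+\frac{c_*I}{r^2\,w(r)}.$$

*Proof of Theorem 4.1.* Suppose that (1.4) fails for some $\theta>0$. Along a sequence $r\to0$, we then have

$$|m(r)|\to\infty\qquad\text{and}\qquad\theta K(r)\le|m(r)|\log(1/r).$$

Put $t:=\theta/(2|m(r)|)$, so that $t\to0$ and $tK(r)\le\frac12\log(1/r)$.

With probability $e^{-t\lambda_r}\ge\sqrt r$, there is no jump larger than $r$ up to time $t$. This event is independent of $X_t^r$. The mean of $X_t^r$ is $t(b-m(r))$, whose modulus tends to $\theta/2$. Its variance is at most $tr^2K(r)\le\frac12r^2\log(1/r)$.

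By Chebyshev's inequality, $X_t$ falls within $r\sqrt{\log(1/r)}$ of that mean with probability at least $\sqrt r/2$. Hence, along the sequence,

$$\sup_{|x|>\theta/4}p_t(x)\ge\frac1{4\sqrt{r\log(1/r)}}\longrightarrow\infty,$$

and (b) fails.

Now assume (1.4) and (1.5). By Corollary 3.5 we may suppose that $\sigma=0$. Fix $\varepsilon\in(0,1)$, let $V=|v|$ be large, and take $r=e^{-\varepsilon V}$. Condition (1.4) with $\theta=\varepsilon/3200$ gives

$$V|m(r)|\le cV+\frac{K(r)}{3200}=cV+\frac{\lambda_r+w(r)/r^2}{3200}.$$

Moreover, $V^2\le r^{-2}/3200$ for large $V$. By (2.6), there is a constant $C_0$ such that

$$\operatorname{Re}\kappa_\varepsilon(v+iu)\le C_0(1+V)+|\hat g(u)|+\frac{w(r)}{1600\,r^2}-\frac12\Psi_r(u).$$

Every $u\in B_{\varepsilon,C_0+2}(v)$ therefore satisfies either $|\hat g(u)|>1$, or both

$$w(r)>r^2\qquad\text{and}\qquad\Psi_r(u)\le\frac{w(r)}{800\,r^2}.$$

Since $\bar s(r)\le4I/r^4$, the first alternative holds on a set of measure at most $2\pi\|g\|_2^2\le c\,e^{10\varepsilon V}$. By Lemma 4.2, the second holds on a set of measure at most $c\,r^{-4}=c\,e^{4\varepsilon V}$. Hence $\gamma(\varepsilon)\le10\varepsilon$. □

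**Corollary 4.3.** *If $s$ is nonincreasing in $|x|$ on each side of the origin, then (1.4) is necessary and sufficient for regularity off the origin. Under (1.5), each of the following is sufficient:*

1. *$m$ is bounded, as it is when $s$ is symmetric;*
2. *$\liminf_{r\to0}K(r)/\log^2(1/r)>0$.*

*Proof.* In the monotone case $\bar s(r)\le s(r)+s(-r)$, so (1.5) follows from $w(1)<\infty$. Case 1 trivially gives (1.4). In case 2, the Cauchy–Schwarz inequality gives, for small $r<\rho$,

$$|m(r)|\le|m(\rho)|+\sqrt{w(\rho)K(r)}\le|m(\rho)|+c\sqrt{w(\rho)}\,\frac{K(r)}{\log(1/r)},$$

with $c$ independent of $\rho$. Since $w(\rho)\to0$ as $\rho\to0$, (1.4) follows. □

A Lévy density must itself have a finite second moment near the origin. The next result, proved in the Appendix, shows that for symmetric processes the exact envelope condition is a finite third moment.

**Theorem 4.4.** *Let $S:(0,1]\to(0,\infty)$ be nonincreasing.*

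(i) *If $\int_0^1r^3S(r)\,dr<\infty$, then every process satisfying Standing Assumption 1 with a symmetric Lévy density $s(x)\le S(|x|)$, $0<|x|\le1$, is regular off the origin.*

(ii) *If $\int_0^1r^3S(r)\,dr=\infty$, then there is a symmetric pure-jump process whose Lévy density has infinite mass, is infinitely differentiable off the origin and satisfies $s(x)\le S(|x|)\mathbf 1_{\{|x|\le1\}}$, and for which*

$$\operatorname*{ess\,sup}_{x\in J}p_t(x)=\infty\qquad\text{for every }t>0\text{ and every nonempty open interval }J.$$

For example, the envelope $r^{-4}\log^{-a}(e/r)$ guarantees regularity in the symmetric case exactly when $a>1$.

## 5. Consequences for the Method of Sieves

We use the setting of [6]. Let $D\subset\mathbb R^d\setminus\{0\}$ be compact. Let $\mathcal S$ be a finite-dimensional subspace of $L^2(D)$ with orthonormal basis $\{\varphi_j\}$, extended by zero outside $D$, and let $s^\perp$ be the orthogonal projection of $s$ on $\mathcal S$. For a partition $\pi:0=t_0<\dots<t_n=T$ with steps $\Delta_k$ and mesh $\bar\pi$, the projection estimator is

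$$\hat s^\pi:=\sum_j\hat\beta^\pi(\varphi_j)\,\varphi_j,\qquad\hat\beta^\pi(\varphi):=\frac1T\sum_{k=1}^n\varphi(X_{t_k}-X_{t_{k-1}}).$$

Proposition 3.4 of [6] bounds $\mathbb E\|\hat s^\pi-s^\perp\|^2$ for bases whose size and variation are controlled in terms of $T$. The next result identifies the processes for which no condition on the sieve is needed.

**Theorem 5.1.** *Suppose that $s$ has continuous derivatives up to order two, all bounded off the origin. Then $X$ is regular off the origin if and only if, for every compact $D\subset\mathbb R^d\setminus\{0\}$, there are $c,\delta>0$ such that*

$$\mathbb E\,\|\hat s^\pi-s^\perp\|^2\le c\Big(\frac{\dim\mathcal S}{T}+\bar\pi^2\Big) \tag{5.1}$$

*for all finite-dimensional $\mathcal S\subset L^2(D)$ and all partitions with $\bar\pi\le\delta$.*

*Proof.* Assume regularity. By (b), for small $\bar\pi$,

$$\operatorname{Var}\hat\beta^\pi(\varphi_j)\le\frac1{T^2}\sum_k\int\varphi_j^2\,p_{\Delta_k}\le\frac cT.$$

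Moreover, $\mathbb E\,\hat s^\pi-s^\perp$ is the projection on $\mathcal S$ of $T^{-1}\sum_k(p_{\Delta_k}-\Delta_ks)$. By (1.2) with $N=1$, this function is bounded by $c\bar\pi$ on $D$. This proves (5.1).

Conversely, take $n=\lfloor t^{-3}\rfloor$ steps of length $t$. Let $\mathcal S$ be spanned by $\mathbf 1_A$, where $A\subset D$ has positive measure. Keeping only the variance on the left of (5.1) yields

$$\mathbb P[X_t\in A]\,\big(1-\mathbb P[X_t\in A]\big)\le2ct\operatorname{Leb}(A).$$

For small $t$ we have $\mathbb P[X_t\in D]\le1/2$. Hence $p_t\le4ct$ almost everywhere on $D$, and (c) holds. □

**Remark 5.2.** Suppose that (5.1) holds and that the sieves approximate $s$ with error $O((\dim\mathcal S)^{-\alpha})$. Then the continuous-record rate $T^{-2\alpha/(2\alpha+1)}$ of [6] is attained with $\dim\mathcal S\asymp T^{1/(2\alpha+1)}$ and $\bar\pi=O(T^{-\alpha/(2\alpha+1)})$. Polynomial mesh conditions are already known under assumptions on the sieves (see [4, 23]). What Theorem 5.1 adds is the uniformity over all sieves and the converse.

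## 6. An Example: Completely Monotone Jumps

Let $d=1$. Suppose that, for *every* $\eta>0$ and all sufficiently small $t$, the density $p_t$ is monotone on each side of $[-\eta,\eta]$. Then $p_t(x)\le1/\eta$ for $|x|\ge2\eta$, and $X$ is regular off the origin by (d). Under this stronger hypothesis, and the smoothness required in Theorem 3.1(ii), the expansion (1.2) is therefore valid. Monotonicity outside one fixed interval, which is the hypothesis recalled before (2.6) in [6], is not enough.

Put $a_1:=10$ and $a_{k+1}:=\exp(a_k/k)$. By induction, $a_k\ge10^k$ and $a_{k+1}\ge a_k^2$. Let $Z$ be the centered pure-jump Lévy process with Lévy density

$$s_0(x):=\sum_{k\ge1}a_k^2e^{-a_kx}\,\mathbf 1_{\{x>0\}}.$$

This function is completely monotone on $(0,\infty)$, and all its derivatives are bounded off the origin. Let $X$ be the sum of $Z$ and an independent compound Poisson process with Lévy density $f(x):=1/(\pi(1+x^2))$.

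**Proposition 6.1.** *Both $Z$ and $X$ have infinitely differentiable transition densities, and for both of them (1.1) fails at some $x\ne0$. Nevertheless, there is $x_0$ such that, for all $0<t\le1$, the density of $X_t$ increases on $(-\infty,-x_0]$ and decreases on $[x_0,\infty)$.*

*Proof.* (i) *Smoothness.* The cumulant function of $Z$ extends to the meromorphic function

$$\kappa(z)=\sum_{j\ge1}\frac{z^2}{a_j-z}.$$

If $a_k\le|u|<a_{k+1}$, then $-\operatorname{Re}\kappa(iu)\ge a_k/2\ge(k/2)\log|u|$. The characteristic functions of $Z_t$ and $X_t$ therefore decay faster than any power, and the densities are smooth.

(ii) *Failure of the limit.* The $j$th term of $s_0$ has mass $a_j$, first moment $1$ and second moment $2/a_j$. Take $r_k:=a_{k+1}^{-1/2}\le1/a_k$. For either process,

$$K(r_k)\le1+\sum_{j\le k}a_j+a_{k+1}\sum_{j>k}\frac2{a_j}\le3a_k,\qquad\log\frac1{r_k}=\frac{a_k}{2k},$$

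while

$$m(r_k)\ge k\int_1^{10}ye^{-y}\,dy\ge0.7\,k.$$

So (1.4) fails with $\theta=1/10$. By Theorems 4.1 and 3.1, condition (d) fails.

(iii) *A bound on $\kappa$.* Let $\ell(u):=\frac1{20}\log(|u|\vee10)$ and $\Omega:=\{v+iu:|v|\le\ell(u)\}$. On $\Omega$ we have $|a_j-z|\ge a_j/2$ for all $j$, so $\kappa$ is holomorphic there and $|\kappa(z)|\le c|z|^2$.

Let $z=v+iu\in\Omega$ with $|u|\ge10$. Then $|v|\le|u|/2$, and

$$\operatorname{Re}\frac{z^2}{a_j-z}=\frac{a_j(v^2-u^2)-v|z|^2}{|a_j-z|^2}\le\omega_j\Big(|v|-\frac{a_j}2\Big),\qquad\omega_j:=\frac{|z|^2}{|a_j-z|^2}\le\frac54.$$

Choose $k$ with $a_k\le|z|<a_{k+1}$. Then $|v|\le a_k/(20k)$ and $\omega_k\ge1/4$. The terms with $j<k$ add up to at most $5a_k/80$, the $k$th term is at most $-9a_k/80$, and the later terms are negative. Thus $\operatorname{Re}\kappa(z)\le0$.

The rest of $\Omega$ is bounded, so $\operatorname{Re}\kappa$ is bounded above on $\Omega$. It follows that

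$$|e^{t\kappa(z)}-1|\le c\,t|z|^2,\qquad z\in\Omega,\ 0<t\le1. \tag{6.1}$$

(iv) *Monotone tails.* For $\varphi\in C_c^\infty((100,\infty))$, put $\tilde\varphi(z):=\int e^{-zx}\varphi(x)\,dx$. This function decays faster than any power of $|z|$ on $\{\operatorname{Re}z\ge0\}$. Since $\varphi(0)=0$,

$$\mathbb E\,\varphi(Z_t)=\frac1{2\pi i}\int_{i\mathbb R}(e^{t\kappa(z)}-1)\,\tilde\varphi(z)\,dz.$$

By (6.1), we may move the contour to $\Gamma:=\{\ell(u)+iu:u\in\mathbb R\}$, on which $|e^{-zx}|=(|u|\vee10)^{-x/20}$. Fubini's theorem then gives

$$p_t^Z(x)=\frac1{2\pi i}\int_\Gamma(e^{t\kappa(z)}-1)\,e^{-zx}\,dz,\qquad x>100.$$

Differentiating, we obtain $|(p_t^Z)'(x)|\le c\,t\,10^{-x/20}$ for $x>100$ and $t\le1$.

Now use (2.1) with $Y=Z$. The functions $f^{*k}(x)=k/(\pi(k^2+x^2))$ have derivatives that are bounded by $1$ in modulus and are nonpositive on $[0,\infty)$. For large $x$, we have $f'\le-c_1x^{-3}$ on $[x/2,3x/2]$, with $c_1>0$. Also $\mathbb P[|Z_t|>x/2]\le c\,e^{-x/2}$ for $t\le1$, because $\kappa(\pm1)<\infty$. Consequently,

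$$e^t\,p_t'(x)\le t\big(c\,10^{-x/20}+c\,e^{-x/2}-\tfrac12c_1x^{-3}\big)<0$$

for all $t\le1$ and all $x$ beyond a fixed $x_0$. The same argument, using the left boundary of $\Omega$, applies to the negative half-line. □

## Appendix A: Technical Proofs

*Proof of Lemma 4.2.*

(i) Write $w:=w(r)$, $L:=w/(800r^2)$ and $\beta:=1/(10r)$, so that $\beta^2=8L/w$. The interval $(-\beta,\beta)$ has length less than $1/r$, and $\Psi_r$ is even. It therefore suffices to prove that

$$|E|\le\frac{c\,\beta^2I}{w} \tag{A.1}$$

for every compact $E\subset\{u\ge\beta:\Psi_r(u)\le L\}$ of positive measure $|E|$. In this proof, all constants are absolute.

Define

$$H(x):=\Big(\frac1{|E|}\int_E|1-e^{iux}|^2\,du\Big)^{1/2}.$$

This function is continuous, even and subadditive, with $H(0)=0$. By Fubini's theorem,

$$\int_{|x|\le r}H^2(x)\,s(x)\,dx\le2L. \tag{A.2}$$

If $H(x)\le1$, then $|\hat{\mathbf 1}_E(x)|\ge|E|/2$. Plancherel's theorem thus gives

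$$\operatorname{Leb}\{H\le1\}\le8\pi/|E|. \tag{A.3}$$

Let $u_*:=\min E$. For $\rho\ge2/u_*$,

$$\frac1\rho\int_0^\rho H^2(x)\,dx=2-\frac2{|E|}\int_E\frac{\sin u\rho}{u\rho}\,du\ge1.$$

Hence $H$ takes every value in $[0,1]$ on $[0,\rho]$.

(ii) Since $1-\cos y\ge y^2/3$ for $|y|\le2$, the points with $|x|\le2/u_*$ contribute at most $3L/u_*^2\le3w/8$ to the integral defining $w$. By (A.2), the points with $H(x)>\beta|x|$ contribute at most $2L/\beta^2=w/4$. Therefore the symmetric set

$$A:=\{x:\ 2/u_*<|x|\le r,\ H(x)\le\beta|x|\}$$

satisfies

$$\int_Ax^2s(x)\,dx\ge3w/8. \tag{A.4}$$

(iii) Let $\rho$ range over the numbers $2^j/u_*<r$ with $j\ge1$, and put $A_\rho:=A\cap(\rho,2\rho]$. On $A_\rho$ we have $H\le\phi:=2\beta\rho\le1/5$. Suppose that $A_\rho$ contains a point $x_0$, and let $k:=\lfloor1/(5\phi)\rfloor\ge1/(10\phi)$. By step (i), we can choose $y_i\in[0,\rho]$ with $H(y_i)=3i\phi$ for $0\le i<k$. Consider the $k^2$ sets

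$$A_\rho+y_i+2lx_0,\qquad0\le i,l<k.$$

For fixed $l$ they are disjoint, because $|H-3i\phi|\le\phi$ on $A_\rho+y_i$. For different $l$ they lie in the disjoint intervals $(\rho,3\rho]+2lx_0$. By subadditivity, $H\le5k\phi\le1$ on all of them. Now (A.3) gives

$$\operatorname{Leb}(A_\rho)\le\frac{8\pi}{k^2|E|}\le\frac{c\,\beta^2\rho^2}{|E|}.$$

Combining this with (A.4) and with $\rho^4\bar s(\rho)\le c\int_{\rho/2}^\rho x^3\bar s(x)\,dx$, we obtain

$$\frac{3w}8\le2\sum_\rho4\rho^2\,\bar s(\rho)\operatorname{Leb}(A_\rho)\le\frac{c\,\beta^2I}{|E|}.$$

This is (A.1). □

*Proof of Theorem 4.4.* In the convergent case, $\bar s(r)\le S(r)+\bar s(1)$ for $r\le1$, and Corollary 4.3 applies. Assume from now on that the integral diverges.

(i) *Building blocks.* Let $R\in(0,1/2]$, $w\in(0,1]$ and $\delta\in(0,1/2]$. We claim that there are $h\in(0,R)$ and a smooth even function $f$, with $0\le f(x)\le S(|x|)$ and support in $\{h/2\le|x|\le R\}$, such that

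$$\int x^2f(x)\,dx=w,\qquad\operatorname{dist}(x,h\mathbb Z)\le\delta h|x|\ \text{ on the support of }f. \tag{A.5}$$

Fix a nonzero smooth function $\chi$ with $0\le\chi\le1$, supported in $(-1/2,1/2)$. For $0<\beta\le1$, put

$$f(x):=\sum_{l=1}^{\lfloor R/h\rfloor-1}S((l+1)h)\,\chi\Big(\frac{|x|-lh}{\beta lh^2}\Big).$$

The terms have disjoint supports, and $f(x)\le S(|x|)$. On the support of $f$ we have $\operatorname{dist}(x,h\mathbb Z)\le\beta h|x|$. The second moment of $f$ is continuous in $\beta$. Up to constants depending only on $\chi$, it is comparable to $\beta I_h$, where

$$I_h:=\sum_l(lh)^3\,S((l+1)h)\,h\ge\frac1{27}\int_{2h}^Rx^3S(x)\,dx.$$

Since $I_h\to\infty$ as $h\to0$, for small $h$ some $\beta\le\delta$ makes the second moment equal to $w$. This proves the claim.

(ii) *The recursion.* Start with $w_1:=1$ and $h_0:=1$. Suppose that $w_k$, $h_{k-1}$ and $f_1,\dots,f_{k-1}$ have been chosen, and let $\Lambda_k:=\sum_{j<k}\int f_j$.

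Let $c_k>0$ be the least probability that a centered normal law with variance in $[w_k/k,\,2kw_k]$ gives to an interval of length $1/k$ inside $[-k,k]$. Choose $R_k<h_{k-1}/2$ and $\delta_k\le1/2$ so small that

$$R_k\sqrt{k/w_k}\le\frac{c_k}4,\qquad2k\delta_k\le\frac{c_k}4,\qquad\frac{c_k\,e^{-k\Lambda_k}}{\sqrt{\delta_k}}\ge k.$$

Let $h_k$ and $f_k$ be given by step (i) for $(R_k,w_k,\delta_k)$, and put $w_{k+1}:=w_k\delta_k^2h_k^2/2$. Then

$$\sum_{j>k}w_j\le w_k\delta_k^2h_k^2. \tag{A.6}$$

The functions $f_k$ have disjoint supports shrinking to the origin. Hence $s:=\sum_kf_k$ is a symmetric Lévy density, smooth off the origin and bounded by $S(|x|)$. Its mass is infinite, because $\int f_k\ge w_k/R_k^2\ge k$. Let $X$ be the corresponding symmetric pure-jump process.

(iii) *Unboundedness.* Fix $k$, a time $t\in[1/k,k]$, and an interval $J\subset[-k,k]$ of length $1/k$. Let $Y$ be the symmetric process with Lévy density $\sum_{j\ge k}f_j$. Its jumps are bounded by $R_k$, and $a:=\operatorname{Var}Y_t$ lies in $[w_k/k,\,2kw_k]$.

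By the Cauchy–Schwarz inequality,

$$\limsup_{n\to\infty}n\,\mathbb E|Y_{t/n}|^3\le\lim_{n\to\infty}\big(n\,\mathbb E\,Y_{t/n}^2\cdot n\,\mathbb E\,Y_{t/n}^4\big)^{1/2}\le R_ka.$$

Apply the Berry–Esseen inequality, which holds with constant $1$, to $n$ equal increments of $Y$, and let $n\to\infty$. The Kolmogorov distance between the law of $Y_t$ and $\mathcal N(0,a)$ is then at most $R_k/\sqrt a\le c_k/4$. Therefore $\mathbb P[Y_t\in J]\ge c_k/2$.

Round each jump coming from $f_k$ to the nearest point of $h_k\mathbb Z$. By symmetry, the rounding errors are centered. From (A.5) and (A.6),

$$\mathbb E\operatorname{dist}(Y_t,h_k\mathbb Z)^2\le2k\delta_k^2h_k^2.$$

Let $J':=\{x\in J:\operatorname{dist}(x,h_k\mathbb Z)\le h_k\sqrt{\delta_k}\}$. Markov's inequality gives

$$\mathbb P[Y_t\in J']\ge c_k/2-2k\delta_k\ge c_k/4,$$

while $\operatorname{Leb}(J')\le4\sqrt{\delta_k}$.

Independently of $Y$, no jump from $f_1,\dots,f_{k-1}$ occurs up to time $t$ with probability at least $e^{-k\Lambda_k}$. Consequently,

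$$\operatorname*{ess\,sup}_{x\in J}p_t(x)\ge\frac{c_k\,e^{-k\Lambda_k}}{16\sqrt{\delta_k}}\ge\frac k{16}.$$

Given any $t>0$ and any nonempty open interval, this bound applies to a subinterval for all large $k$. The result follows. □
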